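# Choosing a Scoring Rule for Priority Allocation: A Short Proof of NP-Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the problem of choosing a nonzero linear scoring rule that maximizes reward when each resource type goes to its top-scoring recipient type. Gilmour, Jaillet, and Trichakis show that the problem is NP-hard, with the number of properties part of the input, by appealing to a hardness theorem for systems of linear inequalities. We give a direct proof of a few lines. It turns a graph into an instance, with one resource type per vertex, whose optimal reward equals the independence number. The proof holds whether or not the weights must sum to one, and under any treatment of ties. Combined with the known inapproximability of independent set, it rules out a polynomial-time $J^{1-\epsilon}$-approximation for $J$ resource types and an unrestricted number of recipient types, unless P = NP. A second short reduction gives NP-hardness with only two recipient types when, as in the original model, ties go to the higher reward.

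## 1. Introduction

Transplant organs and public housing are often handed out by points. An authority publishes a weight for each observable property, every candidate is scored with these weights, and the highest score wins. Since the same weights govern every resource, a choice that sends one resource to a good recipient may send another to a poor one.

Gilmour, Jaillet, and Trichakis (n.d.), whom we abbreviate as GJT, model this tension and ask how the weights should be chosen. Their central complexity result (Proposition 2 of their paper) is that finding the best weights is NP-hard when input size is measured in the number of resource types. Their proof observes that the problem with two recipient types and binary rewards is the homogeneous maximum feasible subsystem problem with the zero solution excluded. They then cite Amaldi and Kann (1995) for the hardness of that problem. The observation is a change of notation, so the combinatorial work lies in the cited theorem.

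Our question is whether the hardness can be seen from the allocation mechanism alone. It can, because winning a resource means outscoring many rivals at once, and those rivals can represent the neighbours of a vertex in a graph.

### 1.1. Contributions

Section 2 states the problem in a form that covers both versions used by GJT: the model, which admits every nonzero rule, and the mixed-integer program (MIP), in which the weights sum to one.

Section 3.1 presents the main reduction, which establishes the theorem of GJT for both versions. It has one kind of resource, and its proof needs no case distinction, repeated constraints or additive offset. The only outside fact used is that maximum independent set is NP-hard (Karp, 1972).

Section 3.2 deduces hardness of approximation when the number of recipient types is unrestricted. Section 3.3 shows that two recipient types suffice for NP-hardness. This is not part of GJT's statement, but their proof yields it, so we recover it as well. Proofs are in Appendices A–C.

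### 1.2. Related Literature

The closest work concerns finding a nonzero vector that satisfies as many homogeneous weak inequalities as possible. Johnson and Preparata (1978) call this the closed hemisphere problem and prove it hard by a reduction from MAX 2-SAT. Amaldi and Kann (1995) start from exact cover by 3-sets and pass through systems of equations, obtaining further restrictions on the coefficients that we do not pursue. Either route must encode a discrete problem in single inequalities and also prevent nearly zero vectors from satisfying too many of them. In our main reduction, one condition per vertex does both jobs.

Encoding an independent set with one variable per vertex is an old idea. To our recollection, Amaldi and Kann (1995) use it for variants of their problem with restricted variables, through an inequality that compares a vertex with the sum of its neighbours. Section 3.3 uses a homogeneous form of that inequality, together with the standard device of repeating a constraint to make it binding.

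Hardness results are also known for other scoring problems. Cai (2025) reduces from independent set to show that finding a fair linear scoring function for top-$k$ selection is NP-hard, using nonnegative normalized weights. Caragiannis, Chatzigeorgiou, Krimpas, and Voudouris (2016) reduce from MAX-3LIN-2 to study positional scoring rules for rank aggregation. The objectives in those papers differ from ours, and we use neither result.

## 2. Priority Allocation with a Linear Scoring Rule

This section recalls the model of GJT. There are $I$ recipient types, $J$ resource types and $K$ properties. Each pair $(i,j)$ has a property vector $\mathbf f_{ij}\in\mathbb Q^K$ and a reward $r_{ij}\ge 0$. A scoring rule $\mathbf w\in\mathbb R^K$ gives the pair the score $s_{ij}=\mathbf w^\intercal\mathbf f_{ij}$. Each resource type goes to a top-scoring recipient type, with ties resolved in favour of the higher reward. The authority therefore earns

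$$R(\mathbf w)=\sum_{j=1}^J\max\{r_{ij}: s_{ij}\ge s_{i'j}\text{ for all } i'\}.$$

Write $\mathbf e$ for the all-ones vector and $\mathbf e_i$ for the $i$th unit vector. Throughout, the set $\mathcal W$ of permitted rules may be any set satisfying

$$\{\mathbf w\ge \mathbf 0:\mathbf e^\intercal\mathbf w=1\}\ \subseteq\ \mathcal W\ \subseteq\ \mathbb R^K\setminus\{\mathbf 0\}.$$

**Problem 1** (Priority Rule Selection)**.** *Compute $z^*=\max_{\mathbf w\in\mathcal W}R(\mathbf w)$.*

The model of GJT is the case $\mathcal W=\mathbb R^K\setminus\{\mathbf 0\}$. Their scarcity assumption places no restriction on the data above, since it holds with unit resource arrival rates and recipient arrival rates equal to $J$.

Their MIP (Problem 2 of their paper) is the case $\mathcal W=\{\mathbf w:\mathbf e^\intercal\mathbf w=1\}$. It maximizes $\sum_{i,j}r_{ij}x_{ij}$ over such $\mathbf w$ and binary $\mathbf x$, subject to $\sum_i x_{ij}\le 1$ and $s_{ij}-s_{i'j}\ge M(x_{ij}-1)$. At any $\mathbf w$ this objective is at most $R(\mathbf w)$, and the bound is attained if no two scores differ by more than $M$. Our results thus apply to the MIP as written once $M$ is large enough for the optimal rule we exhibit. We record such an $M$ after each reduction.

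## 3. Complexity of Choosing a Rule

Let $G$ be a simple graph on the vertices $[n]=\{1,\dots,n\}$, with $n\ge1$, and let $\alpha(G)$ be the size of its largest independent set. All rewards below are 0 or 1. We say that a resource type *pays* when it earns reward 1.

### 3.1. A Direct Reduction

We let each vertex compete for its own resource, and give it an advantage over every rival except its neighbours. Set

$$c_{ij}=\begin{cases}3& i\text{ and } j\text{ are adjacent},\\ 2& i=j,\\ 1&\text{otherwise.}\end{cases}$$

**Definition 1** (Graph Instance)**.** *Each vertex $i$ contributes one property, one resource type, and two recipient types $i^+$ and $i^-$. For resource type $j$, recipient type $i^\pm$ has property vector $\pm c_{ij}\mathbf e_i$. The reward is 1 if $j$ goes to $j^+$, and 0 otherwise.*

The score of $i^\pm$ for resource type $j$ is $\pm c_{ij}w_i$, and so

$$j\text{ pays}\iff 2w_j\ge c_{ij}|w_i|\quad\text{for all } i\in[n].\tag{1}$$

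**Proposition 1** (NP-Hardness)**.** *The graph instance has $z^*=\alpha(G)$. Hence Problem 1 is NP-hard when its input size is measured in $J$, even with $I=2J$, $K=J$, binary rewards and integer properties of absolute value at most 3.*

Appendix A contains the proof, and Example 1 shows the construction at work.

**Example 1.** Let $G$ be the path $1-2-3$. The table lists the scores of the positive types, with the rewarded pairs boxed. The negative types have the opposite scores.

| | $1^+$ | $2^+$ | $3^+$ |
|---|---|---|---|
| Resource 1 | $\boxed{2w_1}$ | $3w_2$ | $w_3$ |
| Resource 2 | $3w_1$ | $\boxed{2w_2}$ | $3w_3$ |
| Resource 3 | $w_1$ | $3w_2$ | $\boxed{2w_3}$ |

Under $\mathbf w=(0,1,0)$, only resource 2 pays. Under $\mathbf w=(\tfrac12,0,\tfrac12)$, resources 1 and 3 pay. For resources 1 and 2 to pay together, each of $w_1$ and $w_2$ would have to be at least $\tfrac32$ times the absolute value of the other. Both would then vanish, and the types $3^\pm$ would force $w_3=0$ too.

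### 3.2. Limits on Approximation

GJT remark that the approximation results known for maximum feasible subsystems, which include a factor-2 algorithm, do not readily carry over to their problem. Because our reduction preserves the objective exactly, it shows that no constant factor is achievable in general unless P = NP.

**Corollary 1.** *Fix $\epsilon>0$. Unless P = NP, no polynomial-time algorithm returns, on every instance of Problem 1, a rule $\mathbf w\in\mathcal W$ with $R(\mathbf w)\ge z^*/J^{1-\epsilon}$.*

The proof in Appendix B uses a theorem of Zuckerman (2007), which is needed nowhere else. For comparison, GJT give a factor of $J-1$ for their lookahead heuristic.

### 3.3. Two Recipient Types

With two recipient types, a resource can test only one inequality. We therefore split the work of (1) between two kinds of resource, one controlling signs and the other comparing neighbours.

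**Proposition 2** (Two Recipient Types)**.** *Problem 1 is NP-hard when its input size is measured in $J$, even with $I=2$, $K\le J$, binary rewards and integer properties between $0$ and $J$.*

The proof in Appendix C does not depend on Proposition 1. Like the argument of GJT, it uses the convention that ties go to the higher reward.

## 4. Discussion and Conclusions

We have shown that the hardness of choosing a priority rule follows from one conflict: under a nonzero rule, two adjacent vertices cannot both win their own resources. No result about linear systems is needed, and the same argument serves unrestricted, normalized and nonnegative weights.

Our reductions let the number of properties grow with the graph, as the reduction of GJT lets it grow with the linear system. They say nothing about instances with a fixed number of properties, or about the lottery mechanism that GJT also study.

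## A. NP-Hardness of Rule Selection

*Proof of Proposition 1.* Let $\mathbf w\ne\mathbf 0$, and suppose that adjacent vertices $i$ and $j$ both pay. By (1),

$$w_j\ge\tfrac32|w_i|\ge\tfrac94|w_j|,$$

so $w_j=0$. Then (1) forces $\mathbf w=\mathbf 0$, a contradiction. The paying vertices are therefore independent, and $z^*\le\alpha(G)$.

Conversely, let $S$ be a maximum independent set, and let $\mathbf w\in\mathcal W$ equal $1/|S|$ on $S$ and $0$ elsewhere. For a resource type $j\in S$, every neighbour of $j$ has weight zero. So $j^+$ scores $2/|S|$ and every other type scores at most $1/|S|$. Thus every $j\in S$ pays, and $z^*\ge\alpha(G)$.

The instance has $J=n$ and is written down in $O(J^3)$ steps. Computing $\alpha(G)$ is NP-hard (Karp, 1972, applied to the complement graph), which completes the proof. □

The optimal rule above wins each resource in $S$ outright, and no way of breaking ties earns more than $R(\mathbf w)$. The optimal value is therefore $\alpha(G)$ under any tie-breaking policy. The scores of this rule lie in $[-3,3]$, so any $M\ge6$ suffices in the MIP.

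## B. Hardness of Approximation

*Proof of Corollary 1.* Zuckerman (2007) proves that, for every $\epsilon>0$, it is NP-hard to approximate the maximum clique of an $n$-vertex graph within a factor $n^{1-\epsilon}$. By complementation, the same holds for independent sets.

Run the supposed algorithm on the graph instance, where $J=n$, and list the vertices that satisfy (1) under the rule it returns. By Appendix A, they form an independent set of size $R(\mathbf w)\ge\alpha(G)/n^{1-\epsilon}$. Hence P = NP. □

## C. NP-Hardness with Two Recipient Types

*Proof of Proposition 2.* Take $K=n$, and let $N(j)$ be the set of neighbours of $j$. Recipient type 1 always has reward 1, and type 2 always has reward 0. Each vertex $j$ contributes the following resource types, which we specify by their scores:

| | Copies | Score of type 1 | Score of type 2 |
|---|---|---|---|
| Sign resource | $n$ | $w_j$ | $0$ |
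| Vertex resource | $1$ | $nw_j$ | $\mathbf e^\intercal\mathbf w+n\sum_{i\in N(j)}w_i$ |

Thus $J=n^2+n$, and all properties are integers between $0$ and $n+1$. It suffices to show that $z^*=n^2+\alpha(G)$.

Let $\mathbf w\neq\mathbf 0$. If some $w_j<0$, then $n$ sign resources fail to pay, and $R(\mathbf w)\le n^2$. Otherwise $\mathbf w\ge\mathbf 0$ and $\mathbf e^\intercal\mathbf w>0$, so the vertex resource of $j$ pays only if $w_j>w_i$ for every neighbour $i$. This cannot hold at both ends of an edge, so $R(\mathbf w)\le n^2+\alpha(G)$.

Conversely, let $\mathbf w$ equal $1/|S|$ on a maximum independent set $S$ and $0$ elsewhere. All $n^2$ sign resources pay. For $j\in S$, the two scores at the vertex resource are $n/|S|$ and $1$, so it pays too. Hence $z^*\ge n^2+\alpha(G)$. □

The scores of this rule lie in $[0,n+1]$, so any $M\ge n+1$ suffices in the MIP.

## References

Amaldi, E., & Kann, V. (1995). The complexity and approximability of finding maximum feasible subsystems of linear relations. *Theoretical Computer Science*, *147*(1–2), 181–210.

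Cai, G. (2025). Finding a fair scoring function for top-$k$ selection: From hardness to practice. *arXiv:2503.11575*.

Caragiannis, I., Chatzigeorgiou, X., Krimpas, G. A., & Voudouris, A. A. (2016). Optimizing positional scoring rules for rank aggregation. *arXiv:1609.07460*.

Gilmour, S., Jaillet, P., & Trichakis, N. (n.d.). *Allocating scarce resources using scoring rules: Modelling and optimization*. Manuscript, Operations Research Center, MIT.

Johnson, D. S., & Preparata, F. P. (1978). The densest hemisphere problem. *Theoretical Computer Science*, *6*(1), 93–107.

Karp, R. M. (1972). Reducibility among combinatorial problems. In *Complexity of computer computations* (pp. 85–103). Plenum Press.

Zuckerman, D. (2007). Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing*, *3*, 103–128.
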